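# NOMA Device Pairing with Deadlines is NP-hard: The Approximation Threshold for Identical Devices on Slowly Fading Quantized Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how well a polynomial-time scheduler can maximize the number of served devices in an uplink non-orthogonal multiple access (NOMA) frame with arrival times, deadlines, and on/off power. Mlika and Cherkaoui proved NP-hardness when three or more devices may share a slot, and left the case of two open. We settle that case and determine how the difficulty depends on the coherence time. Suppose that the devices are identical, that the gains take at most $K$ values, each sufficient for a lone transmission, and that the gains are constant on blocks of $T$ slots. For every fixed group size $M\ge2$ and fixed $K\ge49$, the best polynomial-time approximation ratio is $1+(\lg T)^{-3/2+o(1)}$, unless P $=$ NP. Here the running time is measured with $T$ fixed. The lower bound uses nested deadlines to make a whole block act as one Boolean variable. The matching algorithm is analyzed by rounding gradually over many time scales. Without quantization, a constant gap remains NP-hard even if the channel changes only once.

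**Index Terms**—Internet of Things, NOMA, Device Pairing, Block Fading, NP-hardness, Approximation Algorithms.

## I. Introduction

A base station (BS) in an Internet of things (IoT) network must collect many short packets before their deadlines. NOMA lets up to $M$ devices share a slot, provided that successive interference cancellation (SIC) can separate them. Since SIC is costly, pairing ($M=2$) is the case of greatest practical interest.

Mlika and Cherkaoui [1] formulated this task as the grouping and power allocation problem (GPA), whose objective is the number of served devices (NSD). In this paper, we ask how close to the optimal NSD an efficient scheduler can come when it knows the entire frame. Slow fading should help, because a long run of equivalent slots allows time sharing. We show that deadlines make this help very weak, and we find its exact exponent.

### A. Related Work

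In [1], GPA with binary power is shown to be polynomial for $M=1$ and NP-hard for $M\ge3$, and the case $M=2$ is stated as open. That paper and its companion [2] also study greedy online scheduling, with competitive ratio $2$. In [3] and [4], the NSD is maximized using independent sets and mathematical programming, respectively. In [5], optimal pairing for a sum-rate objective is obtained with the Hungarian algorithm.

In scheduling theory, Spieksma [6] excludes an approximation scheme for job interval selection, and Elffers and de Weerdt [7] encode satisfiability with time windows and only two job lengths. The separable assignment algorithm of [8] gives ratio $e/(e-1)$ for binary-power GPA with fixed $M$. Configuration linear programs over time blocks appear in [9]. In [10], short and long windows are treated separately, and long-window jobs are reassigned by matching. Our algorithm uses both ideas. Its analysis also borrows the Hardy–Littlewood covering argument and the stopping argument of John and Nirenberg [11].

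To our knowledge, no earlier work settles GPA for $M=2$ or relates its approximability to the coherence time.

### B. Contributions

All results concern one frame, binary power, and identical devices that can be decoded alone in any slot of their windows.

- For every $M\ge2$ and coherence time $T$, we prove that ratio $1+\Omega((\lg 2T)^{-3/2})$ is NP-hard to achieve with $49$ gain values (Theorem 1). This answers the question of [1].
- With unrestricted gain values, we prove a constant gap when the channel changes only once (Theorem 2).
- For fixed $M$, a fixed number of gain values, and large $T$, we achieve ratio $1+\mathscr O((\lg\lg T)^6/(\lg T)^{3/2})$ (Theorem 3). The running time is exponential in $T$ and polynomial otherwise.

Theorems 1 and 3 match up to a power of $\lg\lg T$. Table I summarizes the classification.

**Table I. Best polynomial-time ratio for identical devices without outage, assuming P $\ne$ NP**

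| Group size | Gain values | Ratio at coherence time $T$ |
|---|---|---|
| $M=1$ | unrestricted | $1$ [1] |
| fixed $M\ge2$ | fixed $K\ge49$ | $1+(\lg T)^{-3/2+o(1)}$ |
| fixed $M\ge2$ | unrestricted | $1+\Theta(1)$, uniformly in $T$ |

### C. Organization

Sections II and III give the model and the problem. Section IV proves the lower bounds, Section V gives the algorithm, and Section VI concludes.

### D. Notations

We write $[n]=\{1,\dots,n\}$, $\{a..b\}$ for an integer interval, and $\lg$ for the binary logarithm. A family of sets is *laminar* if any two members are nested or disjoint. Hidden constants are absolute in Section IV and depend only on $M$ and $K$ in Section V.

## II. System Model

We use the single-frame binary-power model of [1], with $m$ devices and $n$ slots. Device $i$ may transmit once, in a slot of its window $\mathbb W_i=\{a_i..d_i-1\}$. Its gain in slot $j$ is $g_{ij}$.

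The devices are *identical*: they have unit power and the same packet length $L$. With bandwidth $W$ and unit noise, each needs a signal to interference-plus-noise ratio of at least $b=2^{L/W}-1$. We fix any rational $b>0$. A group of $r\le M$ devices with gains $g_1\le\dots\le g_r$ is *feasible* if

$$g_k\ge b\,(1+g_1+\dots+g_{k-1})\qquad\text{for all }k\in[r].\tag{1}$$

Subgroups of feasible groups are feasible. We assume *no outage*, meaning that $g_{ij}\ge b$ for all $i,j$.

**Definition 1.** Cut the frame into consecutive *blocks* of $T$ slots, the last possibly shorter. An instance has *coherence time* $T$ if each device's gain is constant on each block. It is a *$(K,T)$-instance* if, in addition, the gains take at most $K$ values.

**Remark 1 (Equal gains).** In (1), ties in the SIC order are broken arbitrarily, whereas the formula in [1] counts only strictly weaker interferers. The NP-hardness does not depend on this convention. The gains constructed below can be made distinct without changing any feasible group, by slightly raising the strong gains and slightly lowering the others.

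## III. Problem Formulation

A *schedule* assigns some devices to slots in their windows so that each slot holds a feasible group. GPA asks for the maximum NSD, denoted OPT. An algorithm has *ratio* $\rho$ if it always serves at least $\mathrm{OPT}/\rho$ devices. Algorithms are deterministic and offline.

We use three known results.

**Fact 1 (Feige [12]).** Consider formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses.

**Fact 2 (Max-flow min-cut).** Suppose that supplies $z_i$ are routed to sinks of capacities $c_j$, and that supply $i$ may use only the sinks in $\mathbb W_i$. The minimum unrouted supply is

$$\max_{\mathbb U}\Big(\sum_{i:\mathbb W_i\subseteq\mathbb U}z_i-\sum_{j\in\mathbb U}c_j\Big).$$

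**Fact 3 (Maximal inequality [13, Ch. 2]).** Suppose that each of $S_1,\dots,S_r$ is a sum of independent mean-zero variables whose absolute values have bounds with sum of squares at most $s^2$. Then $\mathbf E\max_t|S_t|\le s\sqrt{2\ln 2r}$.

## IV. NP-hardness and Inapproximability

### A. From Device Pairing to Slot Coloring

For an integer $P$, put

$$w_c=b+\frac{c\,b^2}{P+2},\qquad c\in[P+1].\tag{2}$$

For $c\in[P]$, a *weak* device of color $c$ has gain $w_c$, and a *strong* device of color $c$ has gain $b(1+w_c)$. We call $w_{P+1}$ the *solo* gain.

Since $b<w_c<b(1+b)$, condition (1) shows that the only feasible pairs consist of a weak device of color $c$ and a strong device of color $c'\ge c$. In particular, a device with the solo gain cannot share a slot, and no triple is feasible. The constructions therefore apply to every $M\ge2$.

Consider coloring $n_0$ slots with $P$ colors, where $T$ divides $n_0$. A *quota* $(\mathbb U,c,r)$, with $r\le|\mathbb U|$, asks that at least $r$ slots of $\mathbb U$ have color $c$. Its *shortfall* is the number of missing slots. In a *quota system*, each set $\mathbb U$ is an interval or a union of blocks, and the quotas of each color are split into two laminar families.

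**Lemma 1.** *From a quota system one can construct, in polynomial time, a $(2P+1,T)$-instance with $2Pn_0$ devices such that:*

1. *If a coloring meets all quotas, then all devices can be served.*
2. *If a schedule leaves $u$ devices unserved, then there is a coloring in which any pairwise disjoint quotas of one family have total shortfall at most $Pu$.*

*Proof:* Extend the frame to $n=Pn_0$ slots. Add the quota $([n],c,n_0)$ to both families of each color $c$. The first family generates weak devices of color $c$, and the second generates strong ones.

Process each family from smaller sets to larger ones. For the quota $(\mathbb U,c,r)$, add devices with *home* $\mathbb U$ until at least $r$ devices of the family have their home within $\mathbb U$. By induction, this number never exceeds $|\mathbb U|$. Hence each family ends with exactly $n_0$ devices.

If a home is an interval, it is the device's window, and the gain is constant. Otherwise the window is $[n]$, and the device has the solo gain outside its home.

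On the one hand, let a coloring meet the original quotas. Extend it so that each color has $n_0$ slots. In each family, place the devices in order of creation into distinct slots of their color within their homes. The quotas and laminarity guarantee a free slot at each step. Every slot receives a feasible pair.

On the other hand, a schedule that serves $2n-u$ devices contains at least $n-u$ pairs, and paired devices are at home. The weak and strong devices have the same sum of colors. Therefore

$$\sum_{\text{pairs}}(c_{\rm strong}-c_{\rm weak})=\sum_{\text{unpaired weak}}c-\sum_{\text{unpaired strong}}c\le(P-1)u.\tag{3}$$

Each term on the left is a nonnegative integer. Thus at most $Pu$ weak devices, and at most $Pu$ strong devices, lie outside monochromatic pairs. Give each slot holding a monochromatic pair that color, and color the rest arbitrarily. The shortfall of a quota is at most the number of exceptional devices of its family with home within its set. This proves the second claim. ∎

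Next, we build a device for storing one bit. Reserve two colors $\mathsf N$ and $\mathsf Z$. A *switch of type $(\mathsf X,\mathsf Y)$*, where $\mathsf X\ne\mathsf Y$ are two other colors, occupies eleven consecutive slots. Its intended colorings are as follows.

| Slot | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Bit 1 | X | Z | N | Z | X | Y | X | N | Z | Y | Z |
| Bit 0 | Z | X | Z | N | Y | X | Y | Z | N | Z | Y |

Its *local quotas* ask for one slot of the indicated color in each interval below.

| Color | First family | Second family |
|---|---|---|
| X | {1..2}, {5..6} | {2..5}, {6..7} |
| Y | {5..6}, {7..10} | {6..7}, {10..11} |
| Z | {1..2}, {3..4}, {8..9}, {10..11} | {2..3}, {9..10} |
| N | {3..4}, {8..9} | {9..14} |

Switches are placed consecutively, so slot 14 is slot 3 of the next switch. The last switch of a block omits that quota. A switch is *sound* if its local quotas are met. Its *bit* is $1$ if slot 5 has color $\mathsf X$, and $0$ otherwise.

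**Lemma 2.** *Coloring all switches of a block by the same row meets their local quotas. A sound switch with bit $s$ has $2+s$ slots of color $\mathsf X$, has $3-s$ slots of color $\mathsf Y$, and otherwise uses only $\mathsf N$ and $\mathsf Z$. If two consecutive switches are sound and the first has bit $1$, then so does the second.*

*Proof:* The first claim is read from the tables. In a sound switch, the slot pairs $(1,2)$, $(3,4)$, $(8,9)$ and $(10,11)$ carry the color sets $\{\mathsf X,\mathsf Z\}$, $\{\mathsf N,\mathsf Z\}$, $\{\mathsf N,\mathsf Z\}$ and $\{\mathsf Y,\mathsf Z\}$. Slots 5 to 7 read $\mathsf{XYX}$ or $\mathsf{YXY}$. This gives the counts.

If the bit is $1$, then slot 7 is $\mathsf X$. This forces slot 10 to be $\mathsf Y$, then slot 9 to be $\mathsf Z$, and then slot 14 to be $\mathsf N$. In the next switch, slot 2 must therefore be $\mathsf Z$, and its quota on $\{2..5\}$ forces bit $1$. ∎

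### B. The Quantized Case

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for all fixed $M\ge2$ and $T\ge1$, it is NP-hard to distinguish $(49,T)$-instances with $\mathrm{OPT}=m$ from those with*

$$\mathrm{OPT}\le\Big(1-\frac{c_0}{(\lg 2T)^{3/2}}\Big)m .$$

*In particular, GPA with binary power is NP-hard for $M=2$.*

*Proof:* An instance with coherence time $kT$ also has coherence time $T$. We may thus assume that $T$ exceeds a large absolute constant. Let $H$ be the largest integer with $33(H+2)2^H\le T$. Then $T=\Theta(H2^H)$. Take a formula from Fact 1 with $N$ variables, and give each variable one block.

*Tree quotas.* Each variable has a complete binary tree of height $H$. A node $v$ of height $h(v)$ owns $2^{h(v)}$ *sites*, each meant to hold one bit. Let $x_v$ be the sum of these bits. For an internal node $v$ with children $v_0,v_1$, define the linear forms

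$$E_v=x_v-x_{v_0}-x_{v_1},\qquad F_v=x_{v_0}-x_{v_1}.$$

Both vanish when all sites agree. Divide the forms into four classes by their letter and by the parity of $h(v)$. Give each class its own pair of colors $(\mathsf A,\mathsf B)$.

A site contains one switch for each form in which it appears. The type is $(\mathsf A,\mathsf B)$ if its coefficient is $+1$, and $(\mathsf B,\mathsf A)$ if it is $-1$. The switches of a site are consecutive. The sites are laid out in postorder, so the subtree of $v$ occupies an interval $\mathbb I_v$.

Let $E_v^*$ be the sum of $E_w$ over the internal nodes $w$ of this subtree with $h(w)\equiv h(v)\pmod 2$. Define $F_v^*$ likewise. Both are zero at leaves.

The parent of $v$ has the other parity. Hence the switches in $\mathbb I_v$ that carry the colors of $E_v$ are exactly those of the forms summed in $E_v^*$. Suppose that all switches are sound and agree within each site. By Lemma 2, the numbers of slots of these two colors in $\mathbb I_v$ are then

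$$r_v+E_v^*\qquad\text{and}\qquad r_v'-E_v^*,\tag{4}$$

where $r_v,r_v'$ are their values when all bits are zero. For every internal $v$, impose the quotas $(\mathbb I_v,\mathsf A,r_v)$ and $(\mathbb I_v,\mathsf B,r_v')$. Do the same for $F_v^*$.

*Clause quotas.* A clause shares variables with at most twelve others. Using thirteen new colors, give each clause a color $\mathsf C$ so that clauses sharing a variable differ. Let $\mathsf D$ be one more color.

Each site of a root gets one further switch for each of the five clauses containing its variable. The type is $(\mathsf C,\mathsf D)$ for a positive occurrence and $(\mathsf D,\mathsf C)$ for a negative one. For each clause, demand $7\cdot2^H$ slots of its color in the union of its three blocks. Finally, give every unused slot $j$ of a variable's block the local quota $(\{j\},\mathsf Z,1)$.

A root site has six switches and any other site has at most three, so the switches fit in the block. Put the tree and clause quotas in the first families. These remain laminar, because only quotas of color $\mathsf N$ cover a switch partially while extending beyond it. There are $P=2+8+13+1=24$ colors. Lemma 1 gives a $(49,T)$-instance with $m=48NT=\Theta(NH2^H)$.

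*Satisfiable formulas.* Give every switch the truth value of its variable. The local and tree quotas hold. A clause color appears $6\cdot2^H$ times in the three blocks, plus $2^H$ times for each true literal. All quotas are met, so $\mathrm{OPT}=m$.

*Formulas far from satisfiable.* Let a schedule leave $u$ devices unserved, take the coloring of Lemma 1, and put

$$\eta=\frac{u+N}{N2^H}.$$

The local quotas of each family are disjoint, so only $\mathscr O(u)$ of them fail. By Lemma 2, the bit drops from $1$ to $0$ between consecutive switches only $\mathscr O(u)$ times. It therefore changes $\mathscr O(u+N)$ times in all.

Define the bit of a site as that of its first switch. A *defect* is a site whose switches are not all sound with equal bits, or an unused slot not colored $\mathsf Z$. There are $\mathscr O(u+N)$ defects, and each changes the color counts above by $\mathscr O(1)$.

An *antichain* is a set of nodes, from any of the trees, with disjoint subtrees. By (4), $|E_v^*|$ is at most the sum of two shortfalls plus a constant times the number of defects in $\mathbb I_v$. The same holds for $|F_v^*|$. By Lemma 1, the sum of $|E_v^*|+|F_v^*|$ over any antichain is $\mathscr O(u+N)$.

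Let $y_v$ be the sum of the leaf bits in the subtree of $v$. For internal $v$, telescoping gives

$$x_v-y_v=E_v^*+E_{v_0}^*+E_{v_1}^*,\qquad F_v=F_v^*-\sum_{w\text{ grandchild of }v}F_w^*.$$

At leaves $x_v=y_v$. Also,

$$y_{v_0}-y_{v_1}=F_v-(x_{v_0}-y_{v_0})+(x_{v_1}-y_{v_1}).$$

The children of an antichain form an antichain, as do its grandchildren. Thus every antichain $\mathbb A$ of internal nodes satisfies

$$\sum_{v\in\mathbb A}\big(|x_v-y_v|+|y_{v_0}-y_{v_1}|\big)=\mathscr O(\eta N2^H).\tag{5}$$

Choose a uniformly random tree and walk down from its root, choosing children uniformly. The averages $\mu_v=y_v/2^{h(v)}$ form a martingale. Its step at $v$ is $\pm(y_{v_0}-y_{v_1})/2^{h(v)}$. Stop at the first node where this step would exceed $\theta=(\eta/H)^{1/3}$ in absolute value, or at a leaf.

The internal stopping nodes form an antichain, and such a node $v$ is reached with probability $2^{h(v)}/(N2^H)$. By (5), the walk stops before a leaf with probability $\mathscr O(\eta/\theta)$. The quantity $\mu(1-\mu)$ vanishes at leaves, and each step lowers its expectation by the squared step. Consequently,

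$$\mathbf E\big[\mu_{\rm root}(1-\mu_{\rm root})\big]\le H\theta^2+\mathscr O(\eta/\theta)=\mathscr O\big((\eta^2H)^{1/3}\big).\tag{6}$$

Assign each variable the value $t\in\{0,1\}$ nearest to its $\mu_{\rm root}$, and call $|2^{-H}x_{\rm root}-t|$ its *error*. By (5) and (6), the average error is $\mathscr O(\eta+(\eta^2H)^{1/3})$.

For a falsified clause, counting the slots of its color gives

$$2^H\le2^H\cdot(\text{sum of its three errors})+(\text{its shortfall})+\mathscr O(\text{defects in its blocks}).$$

Clause quotas of one color are disjoint, and each variable occurs five times. Summing, the number of falsified clauses is $N\cdot\mathscr O(\eta+(\eta^2H)^{1/3})$. This number is at least $5\gamma N/3$, so $\eta=\Omega(H^{-1/2})$. Since $H$ is large,

$$u=\Omega\big(N2^H/\sqrt H\big)=\Omega\big(m/H^{3/2}\big).$$

The reduction takes polynomial time and $H\le\lg T$, which proves the theorem. ∎

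### C. The Unquantized Case

With unrestricted gain values, a long coherence time does not remove the gap.

**Theorem 2.** *There is an absolute constant $c_1>0$ such that, for all fixed $M\ge2$ and $T\ge1$, it is NP-hard to distinguish $\mathrm{OPT}=m$ from $\mathrm{OPT}\le(1-c_1)m$ at coherence time $T$ when the number of gain values is unrestricted. This holds even if the channel changes only once.*

*Proof:* Take a formula from Fact 1. The frame has two parts, made of intervals called *cells*. The first part lists, for each variable in turn, five *occurrence cells* and then a *value cell*, all of two slots. The second part has a cell of three slots for each clause. Slots belonging to no window are added at the start, so that the parts meet at a block boundary.

Each literal has a *chain*, consisting of its occurrence cells followed by its variable's value cell. Each occurrence also has a chain, consisting of its occurrence cell and its clause cell. A chain generates the following devices:

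- For each of its cells, a strong *token* whose window is that cell.
- For each two consecutive cells, a weak *link*. Its window consists of the slots strictly between the first slot of the earlier cell and the last slot of the later one.
- One weak *spare*, whose window spans the chain.

A cell of $s$ slots lies on $s$ chains. Hence the numbers of usable slots, tokens, and weak devices are equal.

Divide the chains into five ordered groups: positive literals, negative literals, and occurrences in the first, second and third positions of a clause. In each part of the frame, give the chains distinct colors that increase from group to group, and use the gains (2). Within an occurrence group, later occurrence cells get smaller colors in the first part, and earlier clause cells get smaller colors in the second part.

With this order, a weak device meets no token of a larger color in its own group. Chains of one literal group have disjoint spans. Thus a pair formed within a group is formed within a chain.

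On the one hand, take a satisfying assignment. Put the tokens of true literals in first slots and those of false literals in second slots. The other token of an occurrence cell takes the remaining slot. Order each clause cell with a true occurrence last. In every chain, either all links can join their earlier tokens or all can join their later tokens. The spare joins the remaining token, so all devices are served.

On the other hand, suppose that $u$ devices are unserved. Apply (3) with group numbers in place of colors. All but $5u$ chains are then *intact*, meaning that all their tokens are paired with their own weak devices. Every link of an intact chain is paired with one of its two adjacent tokens. So a token in the first slot of a cell is never followed by a token in the last slot of the next cell.

Set a variable to true if the token of its positive literal is served in the first slot of its value cell. Consider a clause whose three occurrence chains and three literal chains are intact. One occurrence has its token in the last slot of the clause cell, hence also in the second slot of its occurrence cell. The literal's token is then first in that cell, and in all later cells of its chain. That literal is true.

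Each chain concerns at most five clauses, so at most $25u$ clauses are falsified. Since $m$ is linear in the number of clauses, Fact 1 completes the proof. ∎

## V. A Matching Approximation Algorithm

We now show that the exponent $3/2$ in Theorem 1 is optimal. Fix $M$ and $K$, let $T$ be sufficiently large, and put

$$H=\lfloor\tfrac14\lg T\rfloor,\qquad\ell=\lceil20\lg H\rceil.$$

### A. Time Sharing Within a Block

Fix a block, padded to $T$ slots if necessary. A device whose window meets the block is *internal* if the window lies within it, and *external* otherwise. In this subsection, $\mathbb W_i$ denotes the part of the window inside the block. For an external device, this is a prefix or a suffix.

A *pattern* is a feasible multiset of gain values. A *plan* specifies a pattern for each slot $j$, containing $c_j(g)$ copies of the value $g$, and amounts $y_{ij}\ge0$ supported on $j\in\mathbb W_i$. It must satisfy

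$$\sum_{i:g_{ij}=g}y_{ij}\le c_j(g)\qquad\text{for all }j,g.$$

The *load* $z_i=\sum_jy_{ij}$ of each internal device must be at most $1$. The *value* of the plan is $\sum_iz_i$.

The next lemma imitates an equal mixture of two plans. The idea is to move from one plan to the other in small steps, spread over all time scales.

**Lemma 3.** *Given two plans with loads $\mathbf z^0,\mathbf z^1$, there is a plan that gives each external device load at most $(z_i^0+z_i^1)/2$ and whose value is at least their average value minus $\mathscr O(\ell^{9/2}H^{-3/2}T)$.*

*Proof:* Superscripts $0$ and $1$ refer to the two plans. Put

$$R=\Big\lfloor\frac{H}{8\ell^2}\Big\rfloor,\qquad\theta=\frac{18M\ell}{R},\qquad\sigma=\frac1{2\lfloor\frac12\sqrt{H/\ell}\rfloor}.$$

Then $\theta=\mathscr O(\ell^3/H)$ and $\sqrt{\ell/H}\le\sigma=\mathscr O(\sqrt{\ell/H})$.

*Step 1: A tree of cells.* Split the block recursively into two intervals, down to depth $H$. Call the resulting intervals *cells*. Each child has between $1/4$ and $3/4$ of its parent's slots, so all cells have at least $\sqrt T$ slots.

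To choose the cut of a non-leaf cell $A$, define a measure on its slots by

$$\nu_A(j)=\sum_{i:\ \mathbb W_i\subseteq A,\ |\mathbb W_i|\ge8^{-\ell}|A|}(y_{ij}^0+y_{ij}^1).$$

Call $A$ *heavy* if $\nu_A(A)>\theta|A|$. A heavy cell is cut at any permitted position.

If $A$ is not heavy, consider the intervals $I\subseteq A$ with $\nu_A(I)>8\theta|I|$. Their union has a subcover that uses each slot at most twice, so it has at most $|A|/4$ slots. There are at least $|A|/2-1$ permitted cuts. We can therefore cut just after a slot outside this union, which ensures that

$$\nu_A(I)\le8\theta|I|\quad\text{for every interval }I\subseteq A\text{ meeting both children.}\tag{7}$$

*Step 2: Few cells on a typical path are heavy.* A device contributes to $\nu_Q$ for at most $1+\ell\log_{4/3}8\le9\ell$ cells $Q$. Hence, for every cell $A$,

$$\sum_{Q\subseteq A,\ Q\text{ heavy}}|Q|\le\frac{9\ell\cdot2M|A|}{\theta}=R|A|.\tag{8}$$

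Let $\mathbb U_k$ be the set of slots lying in more than $2Rk$ heavy cells. It is the disjoint union of the heavy cells with exactly $2Rk$ heavy proper ancestors. Applying (8) and Markov's inequality in each of them gives $|\mathbb U_{k+1}|\le|\mathbb U_k|/2$. Thus $|\mathbb U_\ell|\le2^{-\ell}T$.

Call a non-root cell *frozen* if its depth is at most $\ell$, or if one of its $\ell$ nearest proper ancestors is heavy. A slot outside $\mathbb U_\ell$ lies in at most $\ell+2R\ell^2\le H/2$ frozen cells.

*Step 3: A random walk.* Give the root the weight $\mu=1/2$. A child $Q$ receives its parent's weight plus an increment $\Delta_Q$. Set $\Delta_Q=0$ if $Q$ is frozen or its parent's weight is $0$ or $1$. Otherwise set $\Delta_Q=\pm\sigma$, with an independent fair sign. All weights lie in $[0,1]$ and have mean $1/2$.

Let $\mu_j$ be the weight of the leaf containing slot $j$. Call $j$ *decided* if $\mu_j\in\{0,1\}$. Each unfrozen step multiplies $\mathbf E\sin(\pi\mu)$ by $\cos(\pi\sigma)$. So a slot outside $\mathbb U_\ell$ is undecided with probability at most

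$$\frac{\cos(\pi\sigma)^{H/2}}{\sin(\pi\sigma)}\le\sqrt H\,e^{-2\ell}.$$

The expected number of undecided slots is therefore $\mathscr O(T/H^2)$.

*Step 4: Supplies and capacities.* The *apex* of an interval is the smallest cell containing it. Let $A_i$ be the apex of $\mathbb W_i$. Discard two kinds of devices:

- Those with $A_i$ not a leaf and $|\mathbb W_i|<2^{-\ell}|A_i|$. Their windows straddle cuts and cover at most $2^{1-\ell}HT$ slots in all.
- External devices whose apex has depth greater than $\ell$. Their windows lie in the first or last cell of depth $\ell$.

The discarded load in each plan is $\mathscr O(T/H^2)$. For the remaining devices, and for all slots, set

$$z_i=(1-\mu(A_i))z_i^0+\mu(A_i)z_i^1,\qquad\tilde c_j=(1-\mu_j)c_j^0+\mu_jc_j^1.$$

Internal devices have $z_i\le1$. External devices have $\mu(A_i)=1/2$, as required. The expectation of $\sum_iz_i$ is the average value minus $\mathscr O(T/H^2)$.

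*Step 5: Routing the supplies.* Fix a gain value, and consider only its devices and capacities. Windows are intervals, so Fact 2 shows that the unrouted supply is the maximum of $\sum_ID(I)$ over families of disjoint intervals, where

$$D(I)=\sum_{i:\mathbb W_i\subseteq I}z_i-\sum_{j\in I}\tilde c_j.$$

The capacity constraints of the two plans give

$$D(I)\le\sum_{i:\mathbb W_i\subseteq I}\sum_j(\mu_j-\mu(A_i))(y_{ij}^0-y_{ij}^1)=\sum_Q\Delta_Q\,\alpha_Q(I),\tag{9}$$

where

$$\alpha_Q(I)=\sum_{i:\ \mathbb W_i\subseteq I,\ Q\subsetneq A_i}\ \sum_{j\in Q}(y_{ij}^0-y_{ij}^1).$$

These coefficients are deterministic and satisfy $|\alpha_Q(I)|\le M|Q|$. Only proper descendants of the apex $A$ of $I$ contribute. In particular, $D(I)\le0$ if $A$ is a leaf. Let $\Gamma_k(I)$ be the part of (9) coming from cells $k$ generations below $A$.

First let $k\le\ell$. If $A$ is heavy, these cells are frozen and $\Gamma_k(I)=0$. Otherwise, each contributing device has $|\mathbb W_i|\ge2^{-\ell}|A_i|\ge8^{-\ell}|A|$, so it is counted in $\nu_A$. By (7), $|\Gamma_k(I)|\le8\sigma\theta|I|$. Over any disjoint family, the terms with $k\le\ell$ thus total at most

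$$8\ell\sigma\theta T=\mathscr O(\ell^{9/2}H^{-3/2}T).\tag{10}$$

Now let $k>\ell$, and fix $A$. Given all shallower increments, the increments $k$ generations below $A$ are independent, have mean zero, and are bounded by $1$. Over this generation, $\sum_Q\alpha_Q(I)^2\le M^2(3/4)^k|A|^2$. Fact 3 gives

$$\mathbf E\max_{I\text{ with apex }A}|\Gamma_k(I)|\le M|A|(3/4)^{k/2}\sqrt{2\ln(2T^2)}.$$

Two disjoint intervals cannot have the same non-leaf apex, because both would straddle its cut. We may therefore sum this bound over all non-leaf cells, whose sizes total $HT$, and over all $k>\ell$. Since $(3/4)^{\ell/2}\le H^{-4}$, the result is $\mathscr O(T/H^2)$.

Finally, route as much supply as possible for each gain value. Delete the flow into undecided slots and give those slots the empty pattern. Each decided slot has its pattern from one of the two plans, so the result is a plan. Its expected loss is of the order (10), and some outcome does at least as well. ∎

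**Lemma 4.** *Let a distribution over plans have mean value $\bar v$ and mean external loads $\bar z_i$. Some plan has external loads at most $\bar z_i$ and value at least $\bar v-\mathscr O(\ell^6H^{-3/2}T)$.*

*Proof:* Sample $q$ plans independently, where $q$ is a power of two in $[H^4,2H^4)$. Let $\hat z_i$ be their average loads. Divide the external devices into at most $2K$ groups by gain and by whether their window is a prefix. The windows within a group are nested.

For one group, let $\hat G(t)$ and $\bar G(t)$ be the sums of $\hat z_i$ and $\bar z_i$ over its devices with $|\mathbb W_i|\ge t$. In any plan the corresponding sum lies in $[0,MT]$. By Fact 3,

$$\mathbf E\max_t|\hat G(t)-\bar G(t)|\le MT\sqrt{2\ln(2T)/q}=\mathscr O(H^{-3/2}T).$$

Transfer each load $\hat z_i$ to devices $i'$ of the group with $\mathbb W_{i'}\supseteq\mathbb W_i$, allowing $i'$ to receive at most $\bar z_{i'}$. By Fact 2, this can be done with loss at most $\max_t|\hat G(t)-\bar G(t)|$. Apply the same transfer proportions to the amounts $y_{ij}$ of every sampled plan.

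For some outcome we obtain $q$ plans with average external loads at most $\bar z_i$ and average value at least $\bar v-\mathscr O(H^{-3/2}T)$. Merge them in pairs by Lemma 3 until one remains. There are $\lg q=\mathscr O(\ell)$ rounds. Each lowers the average value by $\mathscr O(\ell^{9/2}H^{-3/2}T)$ and raises no average external load. ∎

### B. The Block-Rounding Algorithm

The *relaxation* chooses a distribution over plans for each block. It maximizes the total mean value, subject to each external device having total mean load at most $1$. Its optimum is at least OPT.

This is a linear program. For each block and each sequence of patterns, use a probability variable and a copy of the variables $y_{ij}$. Multiply the right-hand sides of that copy's constraints by the probability variable.

**Algorithm 1: The block-rounding (BR) algorithm**

1. Find a maximum matching of devices to slots in their windows. Let $\mathbb D$ and $\mathbb S$ be the devices and slots reachable from unmatched devices by alternating paths.
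2. Serve each device outside $\mathbb D$ alone in its matched slot.
3. For each maximal interval $\mathbb J$ of $\mathbb S$, take the devices of $\mathbb D$ with windows in $\mathbb J$.
   - If $|\mathbb J|<T$, try all sequences of patterns and keep the one admitting the largest matching of devices.
   - Otherwise, solve the relaxation. In each block, try all sequences of patterns to find the best plan whose external loads do not exceed their means. Fix these patterns and compute a maximum matching of devices to their places.

**Theorem 3.** *Fix $M$ and $K$. For all sufficiently large $T$, BR runs in time $2^{\mathscr O(T)}\mathrm{poly}(m,n)$ on $(K,T)$-instances and has ratio*

$$1+\mathscr O\Big(\frac{(\lg\lg T)^6}{(\lg T)^{3/2}}\Big).$$

*Proof:* There are at most $(K+1)^{MT}$ sequences of patterns per block, which gives the running time.

The windows of $\mathbb D$ lie in $\mathbb S$. Since the matching is maximum, every slot of $\mathbb S$ is matched to a device of $\mathbb D$. All other devices are matched outside $\mathbb S$. Thus line 2 loses nothing, and each $\mathbb J$ defines an independent instance with optimum at least $|\mathbb J|$.

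If $|\mathbb J|<T$, this instance is solved exactly. Otherwise $\mathbb J$ meets at most $3|\mathbb J|/T$ blocks. By Lemma 4, the chosen plans lose $\mathscr O(\ell^6H^{-3/2}|\mathbb J|)$ against the relaxation. Together they form a fractional matching of devices to places in the chosen patterns. By bipartite matching integrality, the final matching is at least as large. ∎

**Corollary 1.** *Fix $M\ge2$ and $K\ge49$. If P $\ne$ NP, the infimum of the ratios achievable in polynomial time on $(K,T)$-instances, for fixed $T$, is $1+(\lg T)^{-3/2+o(1)}$ as $T\to\infty$.*

*Proof:* Combine Theorems 1 and 3. ∎

**Remark 2 (The role of deadlines).** If every window is the whole frame, ratio $1+\mathscr O(1/T)$ is achievable. The cases $m\le n$ and $n<T$ can be solved exactly. Otherwise $\mathrm{OPT}\ge n$, and only the number of slots using each pattern in each block matters. Solving the linear relaxation and rounding these numbers down loses $\mathscr O(1)$ devices per block. The logarithmic rate is therefore caused by the time windows.

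## VI. Conclusion

We proved that NOMA pairing with arrival times and deadlines is NP-hard, which closes the offline case left open in [1]. For identical devices without outage, fixed $M\ge2$, and a fixed number $K\ge49$ of gain values, the unavoidable relative loss of a polynomial-time scheduler is $(\lg T)^{-3/2+o(1)}$, unless P $=$ NP. With unrestricted gain values, the loss does not vanish as $T$ grows. These are worst-case statements, and we have not optimized their constants. The remaining power of $\lg\lg T$, and the least $K$ for which the lower bound holds, are open.
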